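# Worst-Case Stability and Accuracy Limits of Distributed Projection LMS for Linear Multitask Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far tuning can improve the adapt-then-project (ATP) strategy of Wang, Tay, Wei and Wang for privacy-preserving estimation over linear multitask networks. Its known stability condition bounds the step-size from below, and we show that such a bound is necessary. The eigenvalues of the projection step always lie in an ellipse $|z|+|1-z|\le s$, where $s>1$ depends only on the weights. If all degrees are at least two and the task vectors are long enough, pairwise constraints produce a dense subset of this ellipse. In that setting we obtain the exact worst-case mean-stability threshold in the usual step-size range, and networks on which ATP diverges in mean square for every step-size. We then replace the projection step by any polynomial in it. Consider identical agents with white regressors and a common neighbor weight on a regular graph of the same kind, and a tuning that is mean-stable for all constraints. When the tasks are equal and the step-size is small, it improves on non-cooperative least mean squares (LMS) by a factor of at most $\cosh\pi\approx11.6$, or at most $5$ if the polynomial has degree one. Both constants are sharp in the absence of privacy noise, whereas the centralized gain equals the number of agents.

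**Index Terms.** Multitask networks, distributed projection, privacy noise, stability, performance limits.

## I. Introduction

Agents in a multitask network estimate different parameter vectors and gain accuracy from known relations among them [1]. When the relations are linear equalities, as with conservation laws, it is natural to cooperate by projecting. The multitask diffusion algorithm (MDA) of [2] projects onto each constraint separately and averages the results. In the adapt-then-project (ATP) strategy of Wang, Tay, Wei and Wang [3], agents mask their estimates with privacy noise. Each agent then projects onto the intersection of all its constraints, in a norm that discounts noisy neighbors.

The convergence results of [3] require the step-size of agent $k$ to satisfy

$$\frac{1-1/\|\mathcal P\|}{\lambda_{\min}(R_{u,k})}<\mu_k<\frac{1+1/\|\mathcal P\|}{\lambda_{\max}(R_{u,k})},\tag{1}$$

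where $\mathcal P$ represents the projection step and $R_{u,k}$ is the regressor covariance. The left inequality is unusual. Single-task diffusion is mean-stable whenever the individual agents are [4], also over noisy links [5]. MDA is stable at small step-sizes [2], and the subspace methods of [6] require convergent powers of the combination matrix by design. The mean-square analysis in [3] assumes that the left end of (1) is small. We know of no work that decides whether that end is needed.

Related effects occur in numerical linear algebra. The restricted additive Schwarz method [7] also keeps only part of each local solution. It converges for M-matrices [8], but positive definiteness alone does not make it an energy contraction [9]. Iterations with an unmatched backprojector can diverge until a sufficiently large shift is added [10], and the step-size plays a similar role here. These works do not determine the spectrum or the accuracy of ATP.

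Our objective is to find the limits of ATP when it is tuned without reference to the constraint coefficients, as the weight rule of [3] is. For graphs of minimum degree at least two and sufficiently long task vectors, we prove the following.

1. The closure of the set of possible eigenvalues of $\mathcal P$ is an explicit ellipse with foci $0$ and $1$ (Theorem 1).
2. In the usual step-size range, one Perron root decides mean stability for all constraints, apart from its boundary value (Theorem 2). For uniform weights on regular graphs, the left end of (1) is sharp.
3. For any given weights and white Gaussian regressors, some constraint system makes ATP diverge in mean square at every step-size (Theorem 3).
4. Damping, repeating or polynomially accelerating the projection step does not remove the obstruction. For identical agents with white regressors and a common neighbor weight on a regular graph, stability for all constraints caps the small-step-size gain on equal tasks at $\cosh\pi$. This constant is sharp without privacy noise (Theorem 4).

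Our upper bound on the spectrum is a form of Buzano's inequality, with the reflection argument of [11]. The use of the Schwarz lemma to obtain sharp robustness limits follows an idea from robust control [12].

Section II states the model and Section III recalls ATP. Section IV determines the spectrum of the projection step, and Section V derives the performance limits. Section VI gives explicit examples and Section VII concludes. Two longer proofs follow the references.

*Notations:* Random quantities are in boldface. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ stand for the Euclidean or spectral norm, the Frobenius norm and the spectral radius. Block $k$ of a vector $x$ is $x_k$, and $\mathrm{col}\{\cdot\}$ stacks blocks.

## II. Linear Multitask Networks

The $N\ge2$ agents form a connected undirected graph with adjacency matrix $A_G$. The neighborhood $\mathcal N_k$ contains $k$, and $\Delta_k=|\mathcal N_k|-1$ is the degree. A sum over $\ell\sim k$ runs over $\mathcal N_k\setminus\{k\}$. At time $i\ge0$, agent $k$ observes a regressor $\boldsymbol u_k(i)$ and

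$$\boldsymbol d_k(i)=\boldsymbol u_k^{\mathsf T}(i)\boldsymbol w_k^o+\boldsymbol v_k(i),\tag{2}$$

where $\boldsymbol w_k^o\in\mathbb R^{M_k}$ is its task. The tasks satisfy a *constraint system*

$$\mathcal D_k\,\mathrm{col}\{\boldsymbol w_\ell^o\}_{\ell\in\mathcal N_k}+b_k=0,\qquad k=1,\dots,N,\tag{3}$$

in which each $\mathcal D_k$ has full row rank and more columns than rows. We call the system *pairwise* if it comes from a list of equations, each involving two neighboring agents, and $\mathcal D_k$ collects all the equations that involve $k$. Every constraint is then known to everyone it involves, as required in [2].

**Assumption 1.** (Data) The vector $\boldsymbol w^o=\mathrm{col}\{\boldsymbol w_k^o\}$, the regressors, the measurement noises and the privacy noises $\boldsymbol n_k(i)$ are mutually independent over agents and time, and $\mathbb E\|\boldsymbol w^o\|^2<\infty$. Each agent's regressors are identically distributed, with zero mean, covariance $R_{u,k}\succ0$ and finite fourth moments. The noise $\boldsymbol v_k(i)$ has zero mean and variance $\sigma_{v,k}^2>0$. The privacy noises have zero mean and uniformly bounded second moments, and may vanish.

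We measure the accuracy of estimates $\boldsymbol w_k(i)$ by the mean-square deviation

$$\mathrm{MSD}(i)=\frac1N\sum_k\mathbb E\|\boldsymbol w_k^o-\boldsymbol w_k(i)\|^2 .$$

Our general constructions, but not our stability guarantees, use the following condition.

**Assumption 2.** (Topology) $\Delta_k\ge2$ for every $k$.

*Remark 1:* Our negative results hold for every distribution of $\boldsymbol w^o$ consistent with (3), and for every level of privacy noise.

## III. Distributed Projection LMS

### A. Adapt-Then-Project Strategy

Starting from $\boldsymbol w_k(-1)=0$, the strategy of [3] repeats three steps.

1. *Adaptation.* Agent $k$ computes
$$\boldsymbol\psi_k(i)=\boldsymbol w_k(i-1)+\mu_k\boldsymbol u_k(i)\big(\boldsymbol d_k(i)-\boldsymbol u_k^{\mathsf T}(i)\boldsymbol w_k(i-1)\big).\tag{4}$$
2. *Exchange.* It receives $\boldsymbol\psi'_\ell(i)=\boldsymbol\psi_\ell(i)+\boldsymbol n_\ell(i)$ from each $\ell\sim k$, and uses its own estimate without noise.
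3. *Projection.* It takes as $\boldsymbol w_k(i)$ block $k$ of the minimizer of
$$\omega_{kk}(i)\|\boldsymbol\psi_k(i)-w_k\|^2+\sum_{\ell\sim k}\omega_{\ell k}(i)\|\boldsymbol\psi'_\ell(i)-w_\ell\|^2\tag{5}$$
subject to its constraints in (3).

**Assumption 3.** (Weights) The weights $\omega_{\ell k}(i)$ are deterministic and positive, and converge to positive limits $\omega_{\ell k}$.

Convergence is also assumed in [3]. The variant there that estimates noise powers from data has random weights and is not covered.

### B. Weighted Projection Operator

Only ratios of weights matter. Define an $N\times N$ matrix $T$ and a number $s$ by

$$T_{k\ell}=\begin{cases}\omega_{\ell k}/\omega_{kk},&\ell\in\mathcal N_k,\\0,&\text{otherwise},\end{cases}\qquad s=\sqrt{\rho(T)}.\tag{6}$$

The matrix $T$ is irreducible and has unit diagonal, so $s>1$. The weight rule of [3] is $T_{k\ell}=\exp(-\sigma_{n,\ell}^2)$ for $\ell\sim k$, where $\sigma_{n,\ell}^2$ is the privacy noise power.

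With $\Omega_k=\mathrm{diag}\{T_{k\ell}^{-1}I_{M_\ell}\}_{\ell\in\mathcal N_k}$, the linear part of agent $k$'s limiting projection is

$$\mathcal P_{\mathcal N_k}=I-\Omega_k\mathcal D_k^{\mathsf T}(\mathcal D_k\Omega_k\mathcal D_k^{\mathsf T})^{-1}\mathcal D_k.\tag{7}$$

Block row $k$ of $\mathcal P$ is block row $k$ of $\mathcal P_{\mathcal N_k}$, padded with zeros. The weights at time $i$ define $\mathcal P(i)$ in the same way, and $\mathcal P(i)\to\mathcal P$.

We also study a larger family of strategies with constant weights. Let $\Phi$ be the affine map performed by the exchange and projection steps, and let $p(z)=\sum_jp_jz^j$ be a real polynomial with $p(1)=1$. *Filtered ATP* sets $\boldsymbol w(i)=\sum_jp_j\Phi^j(\boldsymbol\psi(i))$, with fresh privacy noise in each exchange. The choices $p(z)=z$, $1-\gamma+\gamma z$ and $z^m$ give ATP, damped projection and repeated projection.

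### C. Network Error Dynamics

Let $\widetilde{\boldsymbol w}(i)=\boldsymbol w^o-\boldsymbol w(i)$ and $\mathcal M=\mathrm{diag}\{\mu_kI\}$. Let $\boldsymbol{\mathcal R}_u(i)=\mathrm{diag}\{\boldsymbol u_k(i)\boldsymbol u_k^{\mathsf T}(i)\}$, with mean $\mathcal R_u$. Let $\boldsymbol g(i)=\mathrm{col}\{\boldsymbol u_k(i)\boldsymbol v_k(i)\}$, with covariance $\mathcal G\succ0$. Because the noiseless projection step fixes $\boldsymbol w^o$, we have, as in [3],

$$\widetilde{\boldsymbol w}(i)=\mathcal C(i)\big(I-\mathcal M\boldsymbol{\mathcal R}_u(i)\big)\widetilde{\boldsymbol w}(i-1)-\mathcal C(i)\mathcal M\boldsymbol g(i)-\boldsymbol q(i).\tag{8}$$

Here $\mathcal C(i)=\mathcal P(i)$ for ATP and $\mathcal C(i)=p(\mathcal P)$ for filtered ATP. The vector $\boldsymbol q(i)$ is linear in the privacy noises drawn at time $i$. Put $\mathcal A(i)=\mathcal C(i)(I-\mathcal M\mathcal R_u)$, and denote the limits by $\mathcal C$ and $\mathcal A$.

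**Lemma 1.** Under Assumptions 1 and 3,

$$\liminf_{i\to\infty}\mathrm{MSD}(i)\ge\frac1N\sum_{m\ge0}\|\mathcal A^m\mathcal C\mathcal M\mathcal G^{1/2}\|_F^2.\tag{9}$$

In particular, $\mathrm{MSD}(i)\to\infty$ if $\rho(\mathcal A)\ge1$.

*Proof.* Independence and (8) give

$$\mathbb E[\widetilde{\boldsymbol w}(i)\boldsymbol g^{\mathsf T}(j)]=-\mathcal A(i)\cdots\mathcal A(j+1)\,\mathcal C(j)\mathcal M\mathcal G,\qquad j\le i.$$

The entries of all the vectors $\mathcal G^{-1/2}\boldsymbol g(j)$ are orthonormal random variables. Apply Bessel's inequality with a fixed number of the most recent values of $j$. Letting $i$, and then that number, tend to infinity gives (9).

If $\rho(\mathcal A)\ge1$, then $1\le\|\mathcal A^{m+1}\|\le\|\mathcal A^m\mathcal C\|\,\|I-\mathcal M\mathcal R_u\|$. Since $\mathcal M\mathcal G^{1/2}$ is invertible, the terms in (9) are bounded away from zero. ∎

## IV. Spectrum of the Projection Step

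The rows of $\mathcal P$ come from different projections, so $\mathcal P$ need not be a projection. In this section we bound the effect of one row and show that pairwise constraints come arbitrarily close to the bound.

### A. A Local Inequality

**Lemma 2.** For any constraint system, any complex vector $x$ and any $k$,

$$\|2(\mathcal Px)_k-x_k\|^2\le\sum_\ell T_{k\ell}\|x_\ell\|^2.\tag{10}$$

If $(\mathcal Px)_k=zx_k$ for some $z\in\mathbb C$, then also

$$(|z|+|1-z|)^2\|x_k\|^2\le\sum_\ell T_{k\ell}\|x_\ell\|^2.\tag{11}$$

*Proof.* Restrict $x$ to $\mathcal N_k$, and use the inner product with weights $T_{k\ell}$ throughout. Then $\Pi=\mathcal P_{\mathcal N_k}$ is an orthogonal projection, so $2\Pi-I$ is an isometry. Block $k$ has weight one, which gives (10).

Let $\hat x$ equal $x$ in block $k$ and vanish elsewhere. Then $\langle\Pi x,\hat x\rangle=z\|x_k\|^2$ and $\langle(I-\Pi)x,\hat x\rangle=(1-z)\|x_k\|^2$. The sum of their moduli is at most

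$$\|\Pi x\|\|\Pi\hat x\|+\|(I-\Pi)x\|\|(I-\Pi)\hat x\|\le\|x\|\|\hat x\|,$$

which proves (11). ∎

### B. Realization by Pairwise Constraints

To attain (11), each agent should enforce an equation that its neighbors ignore. Shared constraints appear to forbid this. The next lemma splits such an equation into pieces, each nearly useless to the neighbor who shares it.

**Lemma 3.** Suppose that Assumption 2 holds and $M_k\ge\Delta_k$. Fix unit vectors $e_k\in\mathbb R^{M_k}$ and nonzero real numbers $c_{k\ell}$ for $\ell\sim k$. Define an $N\times N$ matrix $Q$ by

$$(Qx)_k=x_k-\frac{x_k-\sum_{\ell\sim k}c_{k\ell}x_\ell}{1+\sum_{\ell\sim k}|c_{k\ell}|^2/T_{k\ell}}.\tag{12}$$

There are pairwise systems, indexed by small $\varepsilon>0$, whose matrices $\mathcal P_\varepsilon$ converge as $\varepsilon\to0$ to a matrix $\mathcal P_0$ with

$$\mathcal P_0\,\mathrm{col}\{x_ke_k\}=\mathrm{col}\{(Qx)_ke_k\}.$$

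These systems leave $M_k-\Delta_k$ orthogonal coordinates of task $k$ out of all constraints.

If $M_k\ge2\Delta_k$, the $c_{k\ell}$ may be complex. The limit $\mathcal P_0$ then has every eigenvalue of $Q$ among its eigenvalues.

*Proof.* Choose a subspace $H_k\perp e_k$ of dimension $\Delta_k-1\ge1$. Let the $\Delta_k$ vectors $h_{k\ell}$, $\ell\sim k$, consist of a basis of $H_k$ and the negative of its sum. For each ordered pair $(k,\ell)$ of neighbors, impose

$$\Big(h_{k\ell}+\frac{\varepsilon}{\Delta_k}e_k\Big)^{\mathsf T}w_k-\varepsilon c_{k\ell}\,e_\ell^{\mathsf T}w_\ell=0.\tag{13}$$

The matrix $\mathcal D_k$ has the $2\Delta_k$ rows $(k,\ell)$ and $(\ell,k)$, and at least $3\Delta_k$ columns. Replace one row $(k,\ell)$ by $\varepsilon^{-1}$ times the sum of all rows $(k,\ell)$. This invertible row operation leaves (7) unchanged. As $\varepsilon\to0$, the resulting rows converge to three groups:

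- the functionals $h^{\mathsf T}w_k$, with $h$ in a basis of $H_k$;
- the functionals $h_{\ell k}^{\mathsf T}w_\ell$, for $\ell\sim k$;
- the functional $e_k^{\mathsf T}w_k-\sum_{\ell\sim k}c_{k\ell}e_\ell^{\mathsf T}w_\ell$.

These rows are linearly independent. Hence $\mathcal D_k$ has full row rank for small $\varepsilon$, and (7) converges to the projection defined by the limiting rows.

The three groups are mutually orthogonal with respect to $\Omega_k$, and the first two vanish on $\mathrm{col}\{x_\ell e_\ell\}$. Only the last row therefore acts on such a vector, and (7) reduces to (12). The orthogonal complement of $H_k\oplus\mathbb Re_k$ appears in no equation.

For the complex case, identify a $2\Delta_k$-dimensional subspace of $\mathbb R^{M_k}$ isometrically with $\mathbb C^{\Delta_k}$ and repeat the construction there. Each complex equation is a pair of real ones. Real and complex orthogonal projections onto a complex subspace coincide. Finally, the eigenvalues of a complex matrix are eigenvalues of its real representation. ∎

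We use the following coefficients. Given a positive vector $r$, put

$$s_k^2=\sum_\ell T_{k\ell}\frac{r_\ell^2}{r_k^2}>1,\qquad S_k=s_k^2-1,\qquad c_{k\ell}=\eta_kT_{k\ell}\frac{r_\ell}{r_k},$$

where $\eta_k\ne0$. Then (12) gives

$$(Qr)_k=\frac{|\eta_k|^2S_k+\eta_kS_k}{1+|\eta_k|^2S_k}\,r_k.\tag{14}$$

In particular, for $\eta_k=1/(s_k-1)$ the matrix $Q$ is nonnegative and

$$(Qr)_k=\frac{1+s_k}{2}\,r_k.\tag{15}$$

**Theorem 1.** Fix the graph and the weights, and let $E_s=\{z\in\mathbb C:|z|+|1-z|\le s\}$.

(a) For every constraint system, all eigenvalues of $\mathcal P$ lie in $E_s$.

(b) If Assumption 2 holds and $M_k\ge2\Delta_k$ for all $k$, the eigenvalues produced by pairwise systems are dense in $E_s$. In particular, $\sup\rho(\mathcal P)=(1+s)/2$.

*Proof.* Let $\mathrm{col}\{r_k^2\}$ be the Perron vector of $T$, so that $s_k=s$ for all $k$. For (a), apply (11) to an eigenvector $x$, at an index $k$ that maximizes $\|x_k\|/r_k$.

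For (b), let $z\in E_s\setminus\{0,1\}$, $S=s^2-1$ and $\sigma=|z|+|1-z|$. For real $\beta$ we have

$$|z-\beta|^2=(1-\beta)|z|^2+\beta|1-z|^2-\beta(1-\beta).$$

At $\beta=|z|/\sigma\in(0,1)$ this equals $(\sigma^2-1)\beta(1-\beta)\le S\beta(1-\beta)$. At $\beta=0$ it is positive. Hence some $\beta\in(0,1)$ satisfies $|z-\beta|^2=S\beta(1-\beta)$.

Take $\eta_k=(z-\beta)/((1-\beta)S)$ for all $k$. Then $|\eta_k|^2S=\beta/(1-\beta)$, and (14) becomes $Qr=zr$. By Lemma 3 and the continuity of eigenvalues, $z$ is a limit of eigenvalues of $\mathcal P_\varepsilon$. ∎

The point $1$ is interior to $E_s$ for every choice of positive weights. This is the source of all the limits in the next section.

## V. Performance Analysis

### A. Mean Behavior Analysis

We consider the usual step-size range

$$0<\mu_k<\frac{2}{\lambda_{\min}(R_{u,k})+\lambda_{\max}(R_{u,k})}.\tag{16}$$

In this range, $a_k=\|I-\mu_kR_{u,k}\|$ equals $1-\mu_k\lambda_{\min}(R_{u,k})$ and lies in $(0,1)$. Define

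$$\kappa(a)=\rho\left(\mathrm{diag}\Big\{\frac{a_k^2}{(2-a_k)^2}\Big\}\,T\right).\tag{17}$$

**Theorem 2.** Consider ATP under Assumptions 1 and 3, with step-sizes satisfying (16).

(a) If $\kappa(a)<1$, then $\rho(\mathcal A)<1$ and $\mathbb E\widetilde{\boldsymbol w}(i)\to0$ for every constraint system.

(b) If $\kappa(a)>1$, Assumption 2 holds and $M_k\ge\Delta_k$ for all $k$, then some pairwise system has $\rho(\mathcal A)>1$ and $\mathrm{MSD}(i)\to\infty$.

*Proof.* Let $\mathrm{col}\{r_k^2\}$ be the Perron vector of the matrix in (17). Then $s_k=\sqrt\kappa\,(2-a_k)/a_k$, and

$$\theta_k:=\frac{a_k(1+s_k)}2=\frac{a_k+\sqrt\kappa\,(2-a_k)}2.\tag{18}$$

All $\theta_k$ are below one if $\kappa<1$, and above one if $\kappa>1$.

For (a), use the norm $\|x\|_*=\max_ka_k\|x_k\|/r_k$. If $\|x\|_*\le1$, block $k$ of $(I-\mathcal M\mathcal R_u)x$ has norm at most $r_k$. By (10), $\|(\mathcal Ax)_k\|\le(1+s_k)r_k/2$. Thus $\|\mathcal A\|_*\le\max_k\theta_k<1$. The claim follows because $\mathbb E\widetilde{\boldsymbol w}(i)=\mathcal A(i)\mathbb E\widetilde{\boldsymbol w}(i-1)$ and $\mathcal A(i)\to\mathcal A$.

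For (b), apply Lemma 3 with the coefficients of (15), taking for $e_k$ an eigenvector of $R_{u,k}$ for its smallest eigenvalue. On vectors $\mathrm{col}\{x_ke_k\}$, the matrix $\mathcal P_0(I-\mathcal M\mathcal R_u)$ acts as the nonnegative matrix $Q\,\mathrm{diag}\{a_k\}$. That matrix maps $\mathrm{col}\{r_k/a_k\}$ to $\mathrm{col}\{\theta_kr_k/a_k\}$, so its spectral radius is at least $\min_k\theta_k>1$. By continuity, $\rho(\mathcal A)>1$ for small $\varepsilon$, and Lemma 1 applies. ∎

*Remark 2:* If all agents have the same $\mu$ and $\lambda_{\min}$, the condition $\kappa<1$ reads

$$\mu\lambda_{\min}>\frac{s-1}{s+1}.\tag{19}$$

For uniform weights on a ring, the threshold is $2-\sqrt3\approx0.27$. For uniform weights on a $\Delta$-regular graph, $s=\sqrt{\Delta+1}$, and summing (10) over $k$ gives $\|\mathcal P\|\le(1+s)/2$. The left end of (1) is then at most the threshold for $\mu$ in (19). By Theorem 2(b), it cannot be lowered in the worst case.

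*Remark 3:* With the weight rule of [3] and a common noise power $\sigma_n^2$, condition (19) becomes

$$e^{-\sigma_n^2}\rho(A_G)<\frac{4\mu\lambda_{\min}}{(1-\mu\lambda_{\min})^2}.\tag{20}$$

Stability for all constraints thus needs a noise power that grows like $\log(1/\mu)$. Relaxing the privacy requirement can destabilize the network.

### B. Mean-Square Performance Analysis

Let $\bar a_k^2=\|\mathbb E(I-\mu_k\boldsymbol u_k\boldsymbol u_k^{\mathsf T})^2\|$. Then $a_k^2\le\bar a_k^2\le a_k^2+O(\mu_k^2)$. The next result therefore matches Theorem 2(b) up to second-order terms in the step-sizes.

**Proposition 1.** Consider ATP under Assumptions 1 and 3, with step-sizes satisfying (16). If all $\bar a_k<1$ and $\kappa(\bar a)<1$, then $\mathrm{MSD}(i)$ is bounded for every constraint system.

*Proof.* Repeat the proof of Theorem 2(a) with $\bar a_k$ in place of $a_k$ and $(\mathbb E\|\boldsymbol x_k\|^2)^{1/2}$ in place of $\|x_k\|$. The bound derived from (10) remains valid by Minkowski's inequality. For large $i$, the first term on the right of (8) then contracts the norm by a fixed factor. The other two terms have bounded norm. ∎

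Large step-sizes restore mean stability, but they amplify gradient noise. The two effects can leave no admissible step-size.

**Theorem 3.** Suppose that Assumptions 1–3 hold and the regressors are Gaussian with $R_{u,k}=I$. Let $M_k=\Delta_k+m$ with $m>4/(s-1)$. There is a pairwise system on which ATP has $\mathrm{MSD}(i)\to\infty$ for every choice of step-sizes $\mu_1,\dots,\mu_N>0$.

*Proof.* Use Lemma 3 and (15), with $\mathrm{col}\{r_k^2\}$ the Perron vector of $T$. Whenever all $\mu_k\in[0,2/(m+2)]$, nonnegativity of $Q$ gives

$$\rho\big(\mathcal P_0(I-\mathcal M)\big)\ge\frac{m}{m+2}\cdot\frac{1+s}{2}>1.$$

This set of step-sizes is compact. Hence a single $\varepsilon$ gives $\rho(\mathcal P_\varepsilon(I-\mathcal M))>1$ on all of it. Fix this $\varepsilon$. Lemma 1 proves divergence for positive step-sizes in the set.

Now suppose that $\mu_k>2/(m+2)$ for some $k$. Let $\boldsymbol x(i)$ be the part of $\widetilde{\boldsymbol w}_k(i)$ in the $m$ unconstrained coordinates, which the projection step leaves unchanged. By (4) and the Gaussian fourth-moment formula,

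$$\begin{aligned}\mathbb E\|\boldsymbol x(i)\|^2&=(1-2\mu_k+2\mu_k^2)\,\mathbb E\|\boldsymbol x(i-1)\|^2+m\mu_k^2\big(\mathbb E\|\widetilde{\boldsymbol w}_k(i-1)\|^2+\sigma_{v,k}^2\big)\\&\ge\big(1-2\mu_k+(m+2)\mu_k^2\big)\,\mathbb E\|\boldsymbol x(i-1)\|^2+m\mu_k^2\sigma_{v,k}^2.\end{aligned}$$

The factor in the last line exceeds one, so this sequence diverges. ∎

For uniform weights on a ring, tasks of length eight suffice. Non-cooperative LMS is mean-square stable on the same data for every $\mu<1/5$.

### C. Accuracy of Safe Tunings

Stability can be bought by cooperating more weakly or by filtering. We now compute how much accuracy then remains.

**Assumption 4.** (Homogeneous network) The graph is $\Delta$-regular with $\Delta\ge2$, and all tasks have length $L\ge2\Delta$. All agents have step-size $\mu$, covariance $R_{u,k}=\lambda I$ and noise variance $\sigma_v^2$, with $\mu\lambda<1$. The weights are constant, with $T=I+tA_G$ for some $t>0$.

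The weight rule of [3] has this form when the noise powers are equal. We call a tuning $(\mu,t,p)$ of filtered ATP *safe* if $\rho(\mathcal A)<1$ for every pairwise system on the graph. By Lemma 1, an unsafe tuning diverges on some pairwise system.

We evaluate tunings on the *equal-task* system, in which $w_k=w_\ell$ on every edge. Up to $O(\mu^2)$, non-cooperative LMS has steady-state MSD $L\mu\sigma_v^2/2$, and centralized projection has $N$ times less [13].

**Theorem 4.** Consider filtered ATP under Assumptions 1 and 4. Let $C=\cosh\pi$ if $p$ is arbitrary, and $C=5$ if $p$ is restricted to degree at most one.

(a) On the equal-task system, every safe tuning satisfies

$$\liminf_{i\to\infty}\mathrm{MSD}(i)\ge\frac{L\mu\sigma_v^2}{2}\Big(\frac1C-\frac{3\mu\lambda}2\Big).\tag{21}$$

(b) For every $C'\in(1,C)$, there are a complete graph and a weight $t$ with the following property. For all sufficiently small $\mu$, some $p$ in the stated class is safe and, without privacy noise, attains on the equal-task system

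$$\limsup_{i\to\infty}\mathrm{MSD}(i)\le\frac{L\mu\sigma_v^2}{2C'}.$$

*Proof.* See Section 1 of the supplementary material. ∎

At small step-sizes, safe ATP therefore gains at most about $7.0$ dB. Any number of additional exchanges per sample raises this only to about $10.6$ dB, however large the network is. The bound does not apply to a designer who tunes for one known constraint system.

## VI. Examples

The constraints (13) become ill-conditioned as $\varepsilon\to0$. This section identifies a class that is always stable, and then shows that instability does not require ill-conditioning. All values are exact.

### A. Line Network

The line network simulated in [3] has one constraint with scalar coefficients on each edge. Such systems are stable on every graph under the weight rule of [3], so that experiment cannot reveal the lower threshold.

**Proposition 2.** Suppose that Assumptions 1 and 3 hold. Let each edge carry one constraint $w_\ell=\chi_{k\ell}w_k+\text{const}$, with nonzero scalars $\chi_{\ell k}=1/\chi_{k\ell}$. Suppose that $\beta_kT_{k\ell}=\beta_\ell T_{\ell k}$ for some positive numbers $\beta_k$. Then ATP converges in the mean if all $\|I-\mu_kR_{u,k}\|<1$, and has bounded MSD if all $\bar a_k<1$.

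The weight rule of [3] satisfies the hypothesis with $\beta_k=\exp(-\sigma_{n,k}^2)$.

*Proof.* Let $g_k=\sum_{\ell\sim k}T_{k\ell}\chi_{k\ell}^2$. Eliminating the neighbors' variables in (5) gives $\mathcal P=P_1\otimes I$, where

$$(P_1)_{kk}=\frac1{1+g_k},\qquad (P_1)_{k\ell}=\frac{T_{k\ell}\chi_{k\ell}}{1+g_k}\quad(\ell\sim k).$$

Let $\varrho$ and $r$ be the Perron root and vector of the entrywise absolute value of $P_1$. Then

$$(\varrho-1)(1+g_k)r_k=\sum_{\ell\sim k}T_{k\ell}\big(|\chi_{k\ell}|r_\ell-\chi_{k\ell}^2r_k\big).$$

Multiply by $\beta_kr_k^3$ and sum over $k$. With $y=|\chi_{k\ell}|r_k/r_\ell$, the edge $\{k,\ell\}$ contributes

$$\beta_kT_{k\ell}r_k^2r_\ell^2\,(y+y^{-1}-y^2-y^{-2})\le0.$$

Hence $\varrho\le1$. So $\mathcal P$ does not expand the norm $\max_k\|x_k\|/r_k$ or its mean-square version, while the adaptation step contracts it. The conclusions follow as in Theorem 2(a) and Proposition 1. ∎

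### B. Dense Network

Index $24$ agents by $\mathbb Z_{24}$, use uniform weights, and impose

$$2w_j-w_{j+1}-w_{j+6}-w_{j+17}=0,\qquad j\in\mathbb Z_{24}.$$

Agents are neighbors when they share a constraint, and each uses all four constraints that involve it. The coefficients lie in the range used in the simulations of [3]. The tasks can be random, since $w_j=\cos(\pi j/3)v_1+\sin(\pi j/3)v_2$ is feasible for all vectors $v_1,v_2$.

The nonzero differences of $\{0,1,6,17\}$ are distinct modulo $24$, so two constraints share at most one agent. Apply the projection step to the all-ones vector. After the neighbors' variables are eliminated, each agent minimizes, in every coordinate,

$$(z-1)^2+\frac{(2z-3)^2}{3}+3\cdot\frac{z^2}{6}.$$

The minimizer is $z=18/17$, which is therefore an eigenvalue of $\mathcal P$. With a common step-size and regressor covariance, Lemma 1 gives divergence whenever $\mu\lambda_{\min}\le1/18$. For $R_{u,k}=I$, this includes the value $\mu=0.02$ used in [3].

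### C. Ring Network

In Theorem 2 the constraints depend on the weights. The next example is a single system that defeats all weights.

**Proposition 3.** On a ring of $N\ge3$ agents with $M_k=2$, impose $w_{k+1}=X_kw_k$ with cyclic indices, where

$$X_1=\begin{pmatrix}2&0\\0&1/2\end{pmatrix},\qquad X_2=\begin{pmatrix}0&-1\\1&5\end{pmatrix},\qquad X_k=I\ \ (k\ge3).$$

For every choice of positive weights, $\mathcal P$ has a real eigenvalue greater than one. Under Assumptions 1 and 3, ATP therefore diverges for all sufficiently small step-sizes, with a threshold that depends on the weights and the regressor covariances.

*Proof.* See Section 2 of the supplementary material. ∎

Appending unconstrained coordinates allows random tasks and preserves this eigenvalue.

## VII. Conclusion

For graphs of minimum degree at least two and sufficiently long tasks, we have found the worst-case spectrum of the ATP projection step and its exact mean-stability threshold in the usual step-size range. The lower step-size bound in [3] is a real property of the strategy. In homogeneous networks, tunings that are stable for all constraints gain at most a factor $\cosh\pi$ on equal tasks as the step-size tends to zero.

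Two questions remain open. One is the exact mean-square threshold beyond first order in the step-sizes. The other is the best gain of safe tunings with unequal weights, which Theorem 4 does not cover.

## Supplementary Material

### 1. Proof of Theorem 4

Put $a=1-\mu\lambda$, so that $\mathcal A=a\,p(\mathcal P)$, and note that $s^2=1+t\Delta$. On the equal-task system, $\mathcal P=s^{-2}T\otimes I_L$. The matrix $s^{-2}T$ is symmetric and stochastic. Its eigenvalues $z_1,\dots,z_N$ have mean $s^{-2}$, and they lie in $[(1-s)/2,1]$ by Theorem 1(a).

**Part (a): reduction.** By Theorem 1(b), safety implies $|ap|\le1$ on $E_s$. It also gives $|y_j|<1$ for $y_j=ap(z_j)$. Define

$$h(z)=\frac{1-a}{1-ap(z)}.$$

We have

$$\frac{p(z_j)^2}{1-y_j^2}\ge\frac{y_j^2}{1-y_j^2}\ge\frac{1}{2(1-y_j)}-\frac34=\frac{h(z_j)}{2\mu\lambda}-\frac34.$$

Since $\mathcal G=\lambda\sigma_v^2I$, Lemma 1 yields

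$$\liminf_{i\to\infty}\mathrm{MSD}(i)\ge\frac{L\mu^2\lambda\sigma_v^2}{N}\sum_j\frac{p(z_j)^2}{1-y_j^2}\ge\frac{L\mu\sigma_v^2}{2}\Big(\frac1N\sum_jh(z_j)-\frac{3\mu\lambda}2\Big).$$

It remains to show that the mean of the $h(z_j)$ is at least $1/C$.

**Part (a): degree at most one.** Write $p(z)=1-\gamma(1-z)$. If $\gamma\le0$, then $a\le y_j<1$ and $h(z_j)\ge1$.

If $\gamma>0$, the bound $ap((1+s)/2)\le1$ gives $a\gamma\le2(1-a)/(s-1)$. Thus

$$h(z)\ge\Big(1+\frac{2(1-z)}{s-1}\Big)^{-1}\qquad\text{for }z\le1.$$

The right side is convex. By Jensen's inequality, the mean is at least $(1+2(s+1)/s^2)^{-1}\ge1/5$.

**Part (a): arbitrary degree.** We use two classical facts.

- *Schwarz lemma.* Let $f$ be an analytic self-map of the right half-plane with $f(1)=1$. If $x>0$ and $f(x)$ is real, then $f(x)$ lies between $x$ and $1/x$.
- *Loewner's bound* [14, Sec. 2.5]. If $f(\zeta)=f_0+f_1\zeta+f_2\zeta^2+\cdots$ maps the unit disk conformally onto a convex domain, then $|f_2|\le|f_1|$.

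Let $F$ map the interior of $E_s$ conformally onto the right half-plane, with $F(1)=1$ and $F'(1)>0$. By symmetry, $F$ is real and increasing on the real axis. We extend it to the left vertex by its limit $0$.

Since $|ap(1)|<1$, the maximum principle gives $|ap|<1$ in the interior of $E_s$. There $\operatorname{Re}h>0$, and $h(1)=1$. The Schwarz lemma for $h\circ F^{-1}$ gives $h(z_j)\ge F(z_j)$. This inequality is trivial if $z_j$ is the left vertex.

Next, $F$ is convex on the real axis. To see this, let $G=F^{-1}$ and $x>0$, and apply Loewner's bound to $G\big(x(1+\zeta)/(1-\zeta)\big)$. It gives $|1+xG''(x)/G'(x)|\le1$. So $G$ is concave and increasing, and its inverse is convex. Jensen's inequality now gives

$$\frac1N\sum_jh(z_j)\ge F(s^{-2}).$$

Finally, we bound $F(s^{-2})$. Define $\alpha>0$ by $\cosh2\alpha=s$. Because

$$|\cos\theta|^2+|\sin\theta|^2=\cosh(2\operatorname{Im}\theta),$$

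the map $z=\cos^2\theta$ sends the strip $|\operatorname{Im}\theta|<\alpha$ onto the interior of $E_s$. The map $\zeta=\cosh(\pi\theta/(2\alpha))$ sends the same strip onto the right half-plane and identifies only $\theta$ with $-\theta$.

The even function $1/F(\cos^2\theta)$ is therefore an analytic function of $\zeta$. It maps the right half-plane into itself and fixes $1$. The point $z=s^{-2}$ corresponds to

$$\theta_0=\arccos(1/s)=\int_0^{2\alpha}\operatorname{sech}x\,dx\le2\alpha.\tag{22}$$

The Schwarz lemma gives $1/F(s^{-2})\le\cosh(\pi\theta_0/(2\alpha))\le\cosh\pi$. This proves (a).

**Part (b): choice of the filter.** We first find $s>1$ and a real polynomial $U$ such that

$$U(1)=1,\qquad\operatorname{Re}U>0\ \text{on }E_s,\qquad U(s^{-2})>C'.\tag{23}$$

For degree one, take $U(z)=1+\gamma(1-z)$ with $\gamma$ just below $2/(s-1)$. Then $U(s^{-2})$ is arbitrarily close to $1+2(s+1)/s^2$, which tends to $5$ as $s\to1$.

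For arbitrary degree, put $\alpha'=\alpha(1+\alpha)$ and

$$V(\theta)=\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi\big(\theta-(j+\frac12)\pi\big)}{2\alpha'}.$$

On $|\operatorname{Im}\theta|<\alpha'$ the series converges locally uniformly, and every term has positive real part. The sum is even and $\pi$-periodic. So $V(\theta)/V(0)$ is an analytic function of $z=\cos^2\theta$ on an open ellipse containing $E_s$, and it is real for real $z$.

As $s\to1$, (22) gives $\theta_0/(2\alpha')\to1$. The terms $j=0$ and $j=-1$ dominate, so

$$\frac{V(\theta_0)}{V(0)}\to\frac{e^\pi+e^{-\pi}}2=\cosh\pi.$$

Fix $s$ close to $1$. Approximate this function uniformly on $E_s$ by a real polynomial, using Runge's theorem, and normalize it at $z=1$. This gives (23).

Now take the complete graph with $t=(s^2-1)/(N-1)$. The $z_j$ are $1$, once, and $(1-t)/s^2$, with multiplicity $N-1$. Fix $N$ so large that

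$$J:=\frac1N\sum_j\frac1{U(z_j)}<\frac1{C'}.$$

Set $p=(1-\mu\lambda U)/a$, so that $p(1)=1$. For small $\mu$ we have $|ap|=|1-\mu\lambda U|<1$ on $E_s$. The tuning is safe by Theorem 1(a).

**Part (b): the resulting MSD.** Without privacy noise, (8) reads

$$\widetilde{\boldsymbol w}(i)=p(\mathcal P)\big(a\widetilde{\boldsymbol w}(i-1)+\boldsymbol\nu(i)\big),\qquad\boldsymbol\nu(i)=\mu\big(\lambda I-\boldsymbol{\mathcal R}_u(i)\big)\widetilde{\boldsymbol w}(i-1)-\mu\boldsymbol g(i).$$

Given the past, the blocks $\boldsymbol\nu_k(i)$ are independent with zero mean. For a constant $c$ that depends only on the regressor distributions,

$$\mathbb E\|\boldsymbol\nu_k(i)\|^2\le c\mu^2\,\mathbb E\|\widetilde{\boldsymbol w}_k(i-1)\|^2+L\mu^2\lambda\sigma_v^2.$$

On the complete graph, the diagonal blocks of any power of $p(\mathcal P)$ are the same multiple of $I_L$. Unrolling the recursion gives

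$$\mathrm{MSD}(i)\le o(1)+\sum_{m=0}^i\vartheta_m\big(c\mu^2\,\mathrm{MSD}(i-m-1)+L\mu^2\lambda\sigma_v^2\big),$$

where $o(1)$ is the decaying contribution of the initial error and

$$\vartheta_m=\frac1N\sum_ja^{2m}p(z_j)^{2m+2},\qquad\sum_{m\ge0}\vartheta_m=\frac{J}{2\mu\lambda}\big(1+O(\mu)\big).$$

Since $c\mu^2\sum_m\vartheta_m=O(\mu)$, the sequence $\mathrm{MSD}(i)$ is bounded for small $\mu$. Taking upper limits gives

$$\limsup_{i\to\infty}\mathrm{MSD}(i)\le\frac{L\mu\sigma_v^2}2\,J\,\big(1+O(\mu)\big).$$

As $J<1/C'$, part (b) follows. ∎

### 2. Proof of Proposition 3

Write $t_k^+=T_{k,k+1}$ and $t_k^-=T_{k,k-1}$. The vector $(\mathcal Px)_k$ minimizes over $z$ the quadratic

$$\|z-x_k\|^2+t_k^+\|X_kz-x_{k+1}\|^2+t_k^-\|X_{k-1}^{-1}z-x_{k-1}\|^2.$$

Let $B_k\succ0$ be half its Hessian, and put $y_k=X_kx_k-x_{k+1}$. The optimality condition is

$$B_k\,(x-\mathcal Px)_k=t_k^+X_k^{\mathsf T}\,(y_k-K_ky_{k-1}),\qquad K_k=\frac{t_k^-}{t_k^+}\,X_k^{-\mathsf T}X_{k-1}^{-\mathsf T}X_{k-1}^{-1}.$$

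All the $X_k$ have determinant one. The sign of $\det(I-\mathcal P)$ is therefore the sign of the product of two block-cyclic determinants.

The map $x\mapsto y$ has determinant

$$\det\big(I-(X_2X_1)^{-1}\big)=2-\operatorname{Tr}(X_2X_1)=-\tfrac12.$$

The map $y\mapsto\mathrm{col}\{y_k-K_ky_{k-1}\}$ has determinant $\det(I-K_N\cdots K_1)$. With $\tau=\prod_kt_k^-/t_k^+>0$ and $Y_k=X_kX_k^{\mathsf T}X_k$, we have $K_N\cdots K_1=\tau\,(Y_2Y_1)^{-\mathsf T}$. Here

$$Y_1=\begin{pmatrix}8&0\\0&1/8\end{pmatrix},\qquad Y_2=\begin{pmatrix}-5&-26\\26&135\end{pmatrix},\qquad\operatorname{Tr}(Y_2Y_1)=-\frac{185}8.$$

The second determinant thus equals $1+\frac{185}{8}\tau+\tau^2$, which is positive for all weights.

It follows that $\det(I-\mathcal P)<0$. Since $\det(zI-\mathcal P)\to+\infty$ as $z\to+\infty$, the matrix $\mathcal P$ has a real eigenvalue greater than one. By continuity, $\rho(\mathcal A)>1$ for all sufficiently small step-sizes, and Lemma 1 gives divergence. ∎
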